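# Identifying All ε-Best Arms in Misspecified Free–Wilson Libraries: Exact Tolerance Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by drug discovery, we determine how much misspecification can be tolerated when identifying all ε-best compounds in a Free–Wilson library with $N$ sites and $\ell$ substituents per site. Suppose the means are within $L$ of an additive model and at least $\gamma$ away from the ε-best cutoff. The guarantee of Li, Ma, Hua and Zhu (2025) requires $\gamma/L>2\sqrt d$, where $d\approx N\ell$. We find the minimax sample complexity for every value of $\gamma/L$, up to $\log\ell$ and factors depending only on $N$, provided $\gamma\le\varepsilon/(4N)$. It grows as $\ell^k$ with $k=\min\{N,\lfloor NL/\gamma\rfloor+1\}$. We also locate the exact thresholds when $L$ and $\gamma$ are unknown, and when the design is static. A static design may need as many samples as the library has compounds, while an adaptive one needs only the fourth root of that number. No larger gap in the exponent is possible.

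**Key words:** ranking and selection; pure exploration; model misspecification; Free–Wilson model; adaptive experiment

## 1. Introduction

This paper asks how far a linear model can be from the truth and still help to find every candidate within ε of the best. Li et al. (2025) study this task in linear bandits. Let $L$ bound the distance between the means and a $d$-dimensional linear model, and let $\gamma$ be the distance from the cutoff to the nearest mean. Their Theorem 4 gives a sample complexity with leading term $d(\gamma-2L\sqrt d)^{-2}$, up to logarithms, under the condition $\gamma>2L\sqrt d$. It gives no guarantee when this condition fails.

For arbitrary arm sets, the factor $\sqrt d$ is essentially unavoidable. However, the application in Li et al. has a particular arm set. A compound is formed by choosing one substituent at each site of a base molecule, and the model of Free and Wilson (1964) adds up the effects of these choices. Interactions between sites are the misspecification. With few sites and many substituents, the condition $\gamma>2L\sqrt d$ allows almost no interaction. We show that the right condition does not involve the number of substituents, and we find it exactly.

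### 1.1. Main Contributions

For each $1\le k<N$, there is a critical value of $\gamma/L$. Above it, order $\ell^k$ samples suffice, up to logarithms. Below it, order $\ell^{k+1}$ samples are necessary.

| Class of algorithms | Critical value of $\gamma/L$ | Result |
|---|---|---|
| Adaptive, $L$ and $\gamma$ known | $N/k$ | Theorems 1 and 2 |
| Adaptive, only a bound on $\gamma/L$ known | $2N/k$ | Theorem 3 |
| Static, $L$ and $\gamma$ known | $2N/k+2$ | Theorem 4 |

- *Lower Bound:* We construct instances in which misspecification hides the best compound until several of its substituents are tried together.
- *Matching Algorithm:* Our algorithm, SLICE, attains every threshold. It labels a whole box of compounds after measuring a few slices of the box.
- *Unknown Misspecification:* For a sample complexity linear in $\ell$, the factor $2\sqrt d$ of Li et al. can be replaced by any constant above $2N$, and by no constant below $2N$.
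- *Value of Adaptivity:* The static exponent is at most four times the adaptive exponent, and the factor four is attained.

### 1.2. Related Literature

**All ε-Best Arms Identification.** Mason et al. (2020) introduced the problem, and Al Marjani et al. (2022) determined its asymptotic complexity for unstructured arms. Both use the observation that an undiscovered top arm can change the label of another arm. Our lower bound uses it too. Mason et al. (2022) treat a multiplicative version with misspecified kernel models, and Réda et al. (2021) treat misspecified top-$m$ identification.

**Misspecified Linear Bandits.** Du et al. (2020) and Lattimore et al. (2020) show that an error amplification close to $\sqrt d$ is unavoidable on worst-case arm sets. We borrow their device of using misspecification to erase a weak signal. Lattimore et al. also describe noiseless uniform estimation on a given arm set, up to a factor of two in accuracy. In our setting, such a factor roughly squares the sample complexity, so exact constants are needed even to find the exponent. Maran and Szepesvári (2026) sharpen misspecification guarantees for kernelized optimization. Maiti et al. (2026) study the value of adaptivity for finding one good arm in well-specified models.

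**Approximately Additive Functions.** Chierichetti et al. (2015) and Feige et al. (2020) study learning approximately additive functions for $\ell=2$ and large $N$, where polynomially many queries give an amplification of about $\sqrt N$. Varying a few coordinates around a reference point, as our first stage does, is a standard idea (Rabitz and Aliş 1999). To our knowledge, the thresholds above are new.

## 2. Problem Formulation

**Notations.** Write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$, with $1/0=\infty$. The oscillation of a function is its maximum minus its minimum. The letter $C$ denotes absolute constants.

**Setting.** Let $N,\ell\ge2$. The arms are the elements of $\mathcal X=\{0,\dots,\ell-1\}^N$, so there are $K=\ell^N$ of them. A function is *additive* if it has the form $h(x)=\sum_{j}h_j(x_j)$. Such functions form a linear model of dimension $d=N(\ell-1)+1$. For $S\subseteq[N]$, write $h_S(x)=\sum_{j\in S}h_j(x_j)$.

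Pulling arm $x$ returns its mean $\mu(x)$ plus conditionally 1-sub-Gaussian noise. The lower bounds use standard Gaussian noise. We take $\delta\le0.1$ and, to absorb rounding, $0<\varepsilon\le1$.

**Definition 1 (Good Set and Margin).** The cutoff is $t^*=\max_x\mu(x)-\varepsilon$. The good set is $G_\varepsilon(\mu)=\{x:\mu(x)\ge t^*\}$, and all other arms are bad. The margin is $\min_x|\mu(x)-t^*|$.

The margin equals $\min(\alpha_\varepsilon,\beta_\varepsilon)$ in the notation of Li et al., and it never exceeds ε. For $L\ge0$ and $0<\gamma\le\varepsilon$, let $\mathcal M(L,\gamma)$ be the set of instances that have margin at least $\gamma$ and satisfy $\|\mu-h\|_\infty\le L$ for some additive $h$.

### 2.1. Probably Approximately Correct Algorithm Framework

**Definition 2 (δ-PAC Algorithm).** An algorithm is δ-PAC on a class if, on each instance in the class, it stops and returns $G_\varepsilon(\mu)$ with probability at least $1-\delta$.

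Let $\tau$ be the number of pulls. The minimax sample complexity is
$$T^*=\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal M(L,\gamma)}\mathbb E_\mu[\tau],$$
where the algorithms know $L$ and $\gamma$ and are δ-PAC on $\mathcal M(L,\gamma)$. A lower bound on $T^*$ also applies to algorithms that know less or must be correct on a larger class.

## 3. Lower Bound and Problem Complexity

Define the problem complexity
$$H=\min\left\{\frac{\ell^N}{\gamma^2},\ \min_{1\le k<N}\frac{\ell^k}{(\gamma-NL/k)_+^2}\right\}.$$

**Theorem 1 (Lower Bound).** *If $\gamma\le\varepsilon/(4N)$, then*
$$T^*\ge\frac{H}{2\cdot3^N}\log\frac1{2.4\delta}.$$

The proof is given in Section EC.1. We hide a compound whose $N$ substituents each add $2\gamma/N$ to the mean. This raises the cutoff by $2\gamma$ and changes the label of one other arm. Misspecification can erase any gain of at most $2L$. A pull is therefore uninformative unless it contains more than $NL/\gamma$ of the hidden substituents.

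## 4. Algorithm and Upper Bound

### 4.1. Algorithm

Fix $1\le k<N$, and set $n=N-k$ and $B=\lceil k/n\rceil$. Then $k\le Bn<N$. Choose disjoint *blocks* $W_1,\dots,W_B$ of $n$ sites each. Let $U$ be their union and $W_0=[N]\setminus U$.

To *measure an arm to accuracy $\eta$* is to average $\lceil2\eta^{-2}\log(2/p)\rceil$ new pulls. The result $y(x)$ is within $\eta$ of $\mu(x)$ except with conditional probability $p$. The values of $p$ are specified in the proofs.

**Estimation.** Fix a reference arm $r$. Let $x^S$ be the arm that agrees with $x$ on $S$ and with $r$ elsewhere. For $V\in\{U,[N]\}$, arrange $V$ on a cycle. Let $S_1,\dots,S_{|V|}$ be its intervals of length $k$, one for each starting site. Define
$$F_V(x)=\frac1k\sum_{i=1}^{|V|}y(x^{S_i}),\qquad \tilde\mu(x)=F_{[N]}(x)-\Big(\frac Nk-1\Big)y(r).$$
These scores involve at most $2N\ell^k$ distinct arms, each measured once to accuracy $\eta$. Their error is governed by
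$$E=2N(L+\eta)/k.$$

**Lemma 1 (Scores).** *If the measurements are accurate, then for all arms $x,x'$,*
$$\big|F_V(x)-F_V(x')-h_V(x)+h_V(x')\big|\le2(L+\eta)|V|/k .$$
*Moreover, $\|\tilde\mu-h\|_\infty\le E$ and $\|\tilde\mu-\mu\|_\infty\le E$.*

**Sampling Rule.** A *box* is a set $Q=A_0\times A_1\times\dots\times A_B$, where $A_b$ is a nonempty set of assignments to the sites in $W_b$. For $b\in[B]$, a *$b$-line* is the set of arms with a given assignment outside $W_b$. There are $\ell^k$ such lines for each $b$. Let $\Lambda(Q)$ be the total number of lines that meet $Q$.

Let $z^+$ and $z^-$ maximize and minimize $F_U$ over $Q$, with $z^+=z^-$ if $F_U$ is constant there. The *probe* of $Q$ consists of the arms in $Q$ that agree with $z^+$ or $z^-$ on at least one whole block. It contains at most $2\Lambda(Q)$ arms.

**Lemma 2 (Probes).** *If the measurements are accurate, then for every $x\in Q$ the probe of $Q$ contains arms $x^+$ and $x^-$ with*
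$$\mu(x^-)-E\le\mu(x)\le\mu(x^+)+E.$$

The subroutine $\mathrm{Survey}(\eta)$ computes the scores, measures the probe of the whole library to accuracy $\eta$, and records the largest value $m$ in that probe. It makes at most $4N\ell^k$ measurements. When they are accurate, Lemma 2 gives
$$t^*-E-\eta\le m-\varepsilon\le t^*+\eta.\tag{1}$$

**Stopping Rule and Decision Rule.** The next subroutine *queries* individual arms and receives the answer "good" or "bad". Answers are stored and reused.

**Algorithm 1. Subroutine: $\mathrm{Classify}(t,w)$**

1. For each $b\in[B]$, group the assignments to $W_b$ into *bins* according to $\lfloor\tilde\mu(x^{W_b})/w\rfloor$. A *cell* is a box in which $A_0$ is a singleton and every other $A_b$ is a bin.
2. Call a cell *live* if it contains an arm with $|\tilde\mu(x)-t|\le2w$. Label the arms of all other cells by the sign of $\tilde\mu(x)-t$.
3. Process each live cell as follows. To process a box $Q$, query its probe. If all answers agree, give that label to all of $Q$. Otherwise, split $Q$ and process both parts.
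   - If $B=1$, split according to whether $F_U$ exceeds $(F_U(z^+)+F_U(z^-))/2$.
   - If $B\ge2$, move between two arms with different answers, changing one block at a time and querying each step. This finds a $b$-line on which both answers occur. Query every arm of $Q$ on that line, and split $A_b$ according to the answers.
4. Return the arms labeled good.

An answer "good" for $x'$ is *safe* if every arm with mean at least $\mu(x')-E$ is good. An answer "bad" is safe if every arm with mean at most $\mu(x')+E$ is bad. Safe answers are correct. If $E<2\gamma$, correct answers are safe, because good and bad means differ by at least $2\gamma$.

**Lemma 3 (Classification).** *Let $\mu\in\mathcal M(L,\gamma)$. Suppose the survey is accurate, all answers are safe, $E\le w$, and $|t-t^*|\le w$.*

*(a) Algorithm 1 returns $G_\varepsilon(\mu)$.*

*(b) If also $E<2\gamma$ and $w\le4\gamma$, it makes at most*
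$$J=C_0N^5\ell^k\log_2\frac{32\gamma}{2\gamma-E}$$
*queries, where $C_0$ is an absolute constant.*

**The Complete SLICE Algorithm.** If $H=\ell^N/\gamma^2$, we measure every arm to accuracy $\gamma/3$ and return the empirical good set. Otherwise, we use the $k$ that attains $H$ and run Algorithm 2.

**Algorithm 2. SLICE**

1. Set $\sigma=\gamma-NL/k$ and $\eta=\sigma/(8N)$. Run $\mathrm{Survey}(\eta)$.
2. Set $t=m-\varepsilon+E/2$. Run $\mathrm{Classify}(t,2\gamma)$, and stop arbitrarily if it asks for more than $J$ queries.
3. To answer a query, measure the arm to accuracy $\gamma/4$. If the result is more than $\gamma/4$ from $t$, answer "good" if it is above $t$ and "bad" otherwise.
4. Call any other queried arm *close*. Measure the first close arm to accuracy $\eta$ and compare it with $t$. Give the resulting answer for every close arm.

### 4.2. Upper Bound of the SLICE Algorithm

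**Theorem 2 (Upper Bound).** *For all $L\ge0$ and $0<\gamma\le\varepsilon$, SLICE is δ-PAC on $\mathcal M(L,\gamma)$ and uses at most $CN^5H\log(K/\delta)$ samples.*

The lemmas are proved in Section EC.2 and the theorem in Section EC.3. Theorems 1 and 2 give the following conclusion.

**Corollary 1 (Exact Exponent).** *Fix $N$, ε, $L$ and $\gamma\le\varepsilon/(4N)$. As $\ell\to\infty$ with $\delta\le1/\ell$,*
$$T^*=\Theta\big(\ell^{k^*}\log(1/\delta)\big),\qquad k^*=\min\{N,\lfloor NL/\gamma\rfloor+1\}.$$

For larger δ, the bounds differ by a factor of order at most $\log\ell$. Since they are uniform in $L$ and $\gamma$, the quantity $H$ also describes the transition between consecutive exponents.

**Remark 1 (Unequal Sites).** If the sites have different numbers of substituents, the proofs give the lower bounds with $\ell$ equal to the smallest number and the upper bounds with $\ell$ equal to the largest. The thresholds are unchanged when these numbers are comparable.

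## 5. Unknown Misspecification

The algorithm of Li et al. is given neither $L$ nor $\gamma$. Its guarantee rests only on a bound for their ratio. To study this setting, let
$$\mathcal R_\lambda=\bigcup_{0<\gamma\le\varepsilon}\mathcal M(\gamma/\lambda,\gamma),\qquad\lambda>0.$$

**Theorem 3 (Unknown Misspecification and Margin).** *Let $1\le k<N$.*

*(a) If $\lambda>2N/k$, there is a δ-PAC algorithm on $\mathcal R_\lambda$ that, on an instance with margin $\gamma$, uses*
$$O_{N,\lambda}\Big(\ell^k\gamma^{-2}\log\frac{K\log_2(4\varepsilon/\gamma)}\delta\Big)$$
*samples with probability at least $1-\delta$.*

*(b) If $\lambda<2N/k$, there is an exactly additive instance with margin $\frac{\varepsilon}{4N}\min\{1,\frac{2N}{k\lambda}-1\}$ on which every δ-PAC algorithm on $\mathcal R_\lambda$ satisfies*
$$\mathbb E[\tau]\ge3^{-N}\ell^{k+1}\varepsilon^{-2}\log\frac1{2.4\delta}.$$

The proof is given in Section EC.4. The threshold doubles because the algorithm must also be fast on instances with a smaller margin. On those instances, a rise in the cutoff of little more than $\gamma$ already produces an alternative with margin $\gamma$.

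## 6. Static Designs

A *static* algorithm chooses the number of pulls of every arm, possibly at random, before it sees any data. Define $T^*_{\rm st}$ as $T^*$ restricted to static algorithms, and let
$$H_{\rm st}=\min\left\{\frac{\ell^N}{\gamma^2},\ \min_{1\le k<N}\frac{\ell^k}{(\gamma-2L-2NL/k)_+^2}\right\}.$$

**Theorem 4 (Static Designs).** *If $\gamma\le\varepsilon/(4N)$, then*
$$2^{-N-1}H_{\rm st}\log\frac1{2.4\delta}\le T^*_{\rm st}\le CN^3H_{\rm st}\log\frac K\delta.$$

Let $k_{\rm st}$ be the exponent of $\ell$ in $H_{\rm st}$. It is the smallest $k<N$ with $\gamma>2L+2NL/k$, or $N$ if there is none.

**Corollary 2 (Value of Adaptivity).** *We always have $k_{\rm st}\le4k^*$. If $N$ is divisible by four and $4<\gamma/L\le4+2/(N-1)$, then $k^*=N/4$ and $k_{\rm st}=N$.*

Both results are proved in Section EC.5. In the last case, an adaptive algorithm needs order $K^{1/4}$ samples and a static one needs order $K$, up to logarithms.

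## 7. Conclusion

In a Free–Wilson library with many substituents, the tolerable misspecification is set by the number of sites. The sample complexity rises through the integer powers of $\ell$, and we have located every step for three classes of algorithms.

**Future Research Directions.** First, our bounds differ by a factor exponential in $N$, so they do not settle the case of many sites with few substituents. Second, the lower bounds assume $\gamma\le\varepsilon/(4N)$, and larger margins may make the problem easier. Third, we have counted samples only. A direct implementation of SLICE takes time polynomial in $K$.

## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. arXiv:2202.06280.

Chierichetti F, Das A, Dasgupta A, Kumar R (2015) Approximate modularity. *FOCS*.

Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

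Feige U, Feldman M, Talgam-Cohen I (2020) Approximate modularity revisited. *SIAM J. Comput.* 49(1).

Free SM, Wilson JW (1964) A mathematical contribution to structure-activity studies. *J. Med. Chem.* 7(4).

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17(1).

Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Maran D, Szepesvári C (2026) Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*.

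Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS*.

Rabitz H, Aliş ÖF (1999) General foundations of high-dimensional model representations. *J. Math. Chem.* 25.

Réda C, Tirinzoni A, Degenne R (2021) Dealing with misspecification in fixed-confidence linear top-m identification. *NeurIPS*.

---

# E-Companion

## EC.1. Proof of Theorem 1

Let $T_x$ be the number of pulls of $x$. The *gap* of $x$ is $\max\mu-\mu(x)$. We use the standard change-of-measure inequality.

**Lemma EC.1 (Kaufmann et al. 2016, Lemma 1).** *Suppose an algorithm is δ-PAC on two unit-variance Gaussian instances $\mu,\mu'$ with different good sets, and $\mathbb E_\mu[\tau]<\infty$. Then*
$$\frac12\sum_x\mathbb E_\mu[T_x]\,(\mu(x)-\mu'(x))^2\ge\log\frac1{2.4\delta}.$$

Let $j_u(x)$ be the number of sites at which $x$ agrees with $u$. For a slope $s\ge0$, define
$$\phi(j)=(sj-2L)_+\quad(0\le j<N),\qquad\phi(N)=sN.\tag{EC.1}$$
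Then $0\le\phi(j)\le sN$ and $|\phi(j)-(sj-L)|\le L$ for all $j$. Since $sj_u(x)-L$ is additive, $\phi(j_u(x))$ is within $L$ of an additive function.

**Lemma EC.2.** *Let $0<\gamma_0\le\gamma_1\le\varepsilon/(4N)$ and $s=(\gamma_0+\gamma_1)/N$. There is an additive instance $\mu^0$ with margin $\gamma_0$ such that every algorithm that is δ-PAC on $\{\mu^0\}\cup\mathcal M(L,\gamma_1)$ satisfies*
$$\mathbb E_{\mu^0}[\tau]\sum_{j=1}^N\binom Nj\Big(\frac2\ell\Big)^j\phi(j)^2\ge2\log\frac1{2.4\delta}.$$

*Proof.* Let $\mathbf 0$ be the all-zero arm. For $u\in\{1,\dots,\ell-1\}^N$, set
$$\mu^0(x)=-\frac{\varepsilon-\gamma_0}N\,j_{\mathbf 0}(x),\qquad\mu^u(x)=\mu^0(x)+\phi(j_u(x)).$$
Under $\mu^0$, the largest gap is $\varepsilon-\gamma_0$. Every arm is therefore good, and the margin is $\gamma_0$.

Under $\mu^u$, the best mean is $\mu^u(u)=\gamma_0+\gamma_1$, so $\mathbf 0$ has gap $\varepsilon+\gamma_1$. Every other arm has gap at most
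$$\varepsilon+\gamma_1-(\varepsilon-\gamma_0)/N\le\varepsilon-\gamma_1.$$
Hence $\mu^u\in\mathcal M(L,\gamma_1)$, and its good set is $\mathcal X\setminus\{\mathbf 0\}$.

We may assume $\mathbb E_{\mu^0}[\tau]<\infty$. Apply Lemma EC.1 to $(\mu^0,\mu^u)$ and average over a uniform $u$. For every fixed $x$,
$$\mathbb P(j_u(x)=j)\le\binom Nj(\ell-1)^{-j}\le\binom Nj(2/\ell)^j.$$
Together with $\phi(0)=0$, this proves the lemma. ∎

*Proof of Theorem 1.* Take $\gamma_0=\gamma_1=\gamma$. Then $\phi(N)=2\gamma$, and $\phi(j)=\frac{2j}N(\gamma-NL/j)_+$ for $1\le j<N$. Thus $\ell^{-j}\phi(j)^2\le4/H$ for every $j\ge1$. The sum in Lemma EC.2 is at most $4\cdot3^N/H$, and the theorem follows. ∎

The ties in $\mu^0$ are inessential. Lowering the effect of each substituent $2,\dots,\ell-1$ by a small $\iota>0$ makes the best arm unique and preserves the margin. Letting $\iota\to0$ gives the same minimax bound.

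## EC.2. Proofs of Lemmas 1–3

### EC.2.1. Step 1: Scores

Each site of $V$ belongs to exactly $k$ of the intervals. Hence $\frac1k\sum_ih(x^{S_i})$ equals $h_V(x)$ plus a constant. Each measured value is within $L+\eta$ of $h$, which gives the first claim of Lemma 1.

For $V=[N]$, the constant is $(N/k-1)h(r)$. Therefore
$$\|\tilde\mu-h\|_\infty\le(2N/k-1)(L+\eta)\le E-L,$$
and the remaining claims follow. ∎

### EC.2.2. Step 2: Probes

Let $x\in Q$. Since $F_U(x)\le F_U(z^+)$, Lemma 1 gives
$$\sum_{b=1}^B\big(h_{W_b}(x)-h_{W_b}(z^+)\big)\le2(L+\eta)Bn/k.$$
For some $b$, the corresponding term is at most $2(L+\eta)n/k$. Form $x^+$ from $x$ by replacing this block with that of $z^+$. Because $Q$ is a product set, $x^+$ lies in $Q$, and so in the probe. Moreover,
$$\mu(x)-\mu(x^+)\le2(L+\eta)n/k+2L\le E.$$
The same argument with $z^-$ gives $x^-$. This proves Lemma 2. ∎

### EC.2.3. Step 3: Correctness

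The quantities $\tilde\mu(x)-t$ and $\mu(x)-t^*$ differ by at most $E+|t-t^*|\le2w$. Hence all arms outside live cells are labeled correctly.

Suppose a box is labeled good, and let $x$ belong to it. Lemma 2 gives a queried arm $x^-$ with $\mu(x)\ge\mu(x^-)-E$. The answer for $x^-$ was a safe "good", so $x$ is good. Boxes labeled bad are handled in the same way using $x^+$. Each split has two nonempty parts, so the procedure terminates. This proves Lemma 3(a). ∎

### EC.2.4. Step 4: Total Query Count

*Live cells on a line.* We have $\|\tilde\mu-h\|_\infty\le w$, and bins have width $w$. Thus $h_{W_b}$ oscillates by at most $3w\le12\gamma$ on a bin, and $h$ oscillates by at most $3Bw$ on a cell. A live cell contains an arm with $|h-t|\le3w$, so $|h-t|\le(3B+3)w$ throughout every live cell.

Along a $b$-line, $h(x)-h(x^{W_b})$ is constant. For arms of the line that lie in live cells, $\tilde\mu(x^{W_b})$ therefore lies in an interval of length $(6B+8)w$. Hence each line meets at most $6B+9$ live cells.

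*The case $B=1$.* Each cell lies in one line, so there are at most $15\ell^k$ live cells. If $x$ is good and $x'$ is bad on the same line, Lemma 1 gives
$$F_U(x)-F_U(x')\ge2\gamma-2L-2(L+\eta)n/k\ge2\gamma-E>0.$$
Labels are thus monotone in $F_U$ along the line. After a split, at most one part contains both labels, so at most one part is split again.

The oscillation of $F_U$ on a cell is at most $3w+E\le16\gamma$. Each split at least halves it, and a box containing both labels has oscillation at least $2\gamma-E$. A cell is therefore split at most $\log_2\frac{32\gamma}{2\gamma-E}$ times. Each box costs at most two queries, which proves the bound in this case.

*The case $B\ge2$.* Processing $Q$ costs at most $2\Lambda(Q)+B+|A_b|$ queries. We have $B\le\Lambda(Q)$. For any block $b'\ne b$, at least $|A_b|$ of the $b'$-lines meet $Q$, so $|A_b|\le\Lambda(Q)$ as well. The cost is at most $4\Lambda(Q)$.

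A split of $A_b$ separates the good and bad arms of one line. The values of $h_{W_b}$ on one part therefore exceed those on the other by at least $g=2\gamma-2L$. Since $E<2\gamma$ implies $L<\gamma k/N$, we have $g>2\gamma/N$. This has two consequences for the recursion tree of a cell.

1. Each split of block $b$ reduces the oscillation of $h_{W_b}$ by at least $g$ in both parts. A path contains at most $12\gamma/g<6N$ such splits, so the tree has at most $6NB$ levels.
2. Consider two boxes at the same level that meet the same $b$-line. Their last common ancestor was split in block $b$, because the line fixes all other blocks. Their values of $h_{W_b}$ are thus at least $g$ apart. Hence at most $6N$ boxes at a level meet a given line.

There are $B\ell^k$ lines. Summing $4\Lambda(Q)$ over all processed boxes gives at most
$$4\cdot B\ell^k\cdot(6B+9)\cdot6NB\cdot6N\le CN^5\ell^k$$
queries. This proves Lemma 3(b). ∎

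## EC.3. Proof of Theorem 2

If every arm is measured to accuracy $\gamma/3$ with $p=\delta/K$, then with probability at least $1-\delta$ every gap is estimated within $2\gamma/3$. This settles the case $H=\ell^N/\gamma^2$.

**Clean Event.** Algorithm 2 makes at most $5N\ell^k$ measurements to accuracy $\eta$. Give each of them $p=\delta/(10N\ell^k)$. It makes at most $J$ measurements to accuracy $\gamma/4$. Give each of these $p=\delta/(2J)$. All measurements are then accurate with probability at least $1-\delta$.

**Correctness.** The choice of $\eta$ gives $E\le2\gamma-7\sigma/4$. On the clean event, (1) yields
$$|t-t^*|\le E/2+\eta<\gamma-\sigma/2.$$
For every arm, $\mu(x)-t$ thus has the same sign as $\mu(x)-t^*$, and its absolute value exceeds $\sigma/2>\eta$. The answers are therefore correct for arms that are not close, and for the first close arm.

Every close arm has mean within $\gamma/2$ of $t$. Any two such means differ by at most $\gamma$, so all close arms have the same label. Hence all answers are correct, and they are safe because $E<2\gamma$. By Lemma 3 with $w=2\gamma$, the algorithm returns $G_\varepsilon(\mu)$ within its query limit.

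**Sample Count.** The measurements to accuracy $\eta$ use at most $CN^3\ell^k\sigma^{-2}\log(K/\delta)$ samples. For the others, put $R=\gamma/\sigma\ge1$, so that $J\le C_0N^5\ell^k\log_2(32R)$. Since $\log^2(32R)\le CR^2$, they use at most
$$CJ\gamma^{-2}\log(J/\delta)\le CN^5\ell^k\sigma^{-2}\log(K/\delta)$$
samples. Finally, $\ell^k\sigma^{-2}=H$. ∎

## EC.4. Proof of Theorem 3

### EC.4.1. Upper Bound

Let $c=\frac1{20}\big(1-\frac{2N}{k\lambda}\big)$. In round $i=0,1,\dots$, set
$$\gamma_i=2^{-i}\varepsilon,\qquad\zeta=c\gamma_i,\qquad\eta=k\zeta/(2N).$$
Run $\mathrm{Survey}(\eta)$, and then run $\mathrm{Classify}(t,2\gamma_i)$ with $t=m-\varepsilon$. To answer a query, measure the arm to accuracy $\eta$. Answer "good" if the result exceeds $t+5\zeta$, and "bad" if it is below $t-5\zeta$.

Abandon the round if neither answer applies, or if more than $5C_0N^5\ell^k$ queries are requested. Return the output of the first completed round.

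**Clean Event.** A round makes at most $M=CN^5\ell^k$ measurements. With $p=\delta/(M(i+1)(i+2))$, all measurements in all rounds are accurate with probability at least $1-\delta$. We work on this event.

Let $\gamma$ be the margin of the instance. We may take $L=\gamma/\lambda$. Put $E_0=2NL/k=(1-20c)\gamma$, so that $E=E_0+\zeta$. Note also that $2\eta\le\zeta$. Let $i^*$ be the round with $\gamma\le\gamma_{i^*}<2\gamma$.

**Correctness in Rounds $i\le i^*$.** By (1), $|t-t^*|\le E+\eta\le2\gamma_i$. By Lemma 3(a), it remains to show that the answers are safe. An arm $x'$ answered "good" satisfies
$$\mu(x')>t^*-E-2\eta+5\zeta\ge t^*-E_0+3\zeta>t^*-\gamma.$$
By the margin condition, $x'$ is good. If $\zeta\le\gamma$, then $E<2\gamma$, and the answer is safe. If $\zeta>\gamma$, then
$$\mu(x')-E>t^*-2E_0+2\zeta>t^*,$$
and the answer is again safe. The argument for "bad" is symmetric.

**Termination.** In round $i^*$, we have $\zeta<2c\gamma$. Every measured arm then satisfies
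$$|y(x)-t|\ge\gamma-E-2\eta\ge20c\gamma-2\zeta>8\zeta,$$
so every query is answered. Also $E<\gamma$ and $2\gamma_{i^*}<4\gamma$, so Lemma 3(b) shows that the query limit is respected. The algorithm stops by round $i^*\le\log_2(\varepsilon/\gamma)$. Summing the geometrically increasing costs of the rounds proves (a). ∎

### EC.4.2. Lower Bound

Apply Lemma EC.2 with
$$\gamma_1=\varepsilon/(4N),\qquad L=\gamma_1/\lambda,\qquad\gamma_0=\min\{\gamma_1,\ 2NL/k-\gamma_1\}>0.$$
The class $\mathcal R_\lambda$ contains both $\mu^0$ and $\mathcal M(L,\gamma_1)$. Since $sk\le2L$, we have $\phi(j)=0$ for $j\le k$. The sum in Lemma EC.2 is thus at most $3^N\ell^{-k-1}(2\gamma_1)^2$. As $2\gamma_1\le\varepsilon$, this proves (b). ∎

## EC.5. Proofs of Theorem 4 and Corollary 2

### EC.5.1. Upper Bound

Measuring every arm handles the term $\ell^N/\gamma^2$. Otherwise, let $k$ attain $H_{\rm st}$ and put $\sigma=\gamma-2L-2NL/k>0$. Compute $F_{[N]}$ with $\eta=\sigma/(4N)$ and $p=\delta/(N\ell^k)$. This is a static design with at most $CN^3\ell^k\sigma^{-2}\log(K/\delta)$ pulls.

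By Lemma 1, with probability at least $1-\delta$, every difference of means is estimated within
$$2(L+\eta)N/k+2L\le\gamma-\sigma/2.$$
The same bound holds for the estimated gaps $\max F_{[N]}-F_{[N]}(x)$. Comparing these with ε gives the good set.

### EC.5.2. Lower Bound

Let $L'=\min\{L,\gamma/2\}$ and $s=(\gamma-2L')/N$. Define $\phi$ by (EC.1) with $L'$ in place of $L$. For arms $u,v$ that differ at every site, put
$$\psi(x)=\phi(j_u(x))\quad(x\ne v),\qquad\psi(v)=-2L'.$$
Since $j_u(v)=0$, the function $\psi$ is within $L'$ of the additive function $sj_u-L'$. Its oscillation is $\psi(u)-\psi(v)=\gamma$. Consider the two instances
$$\mu^\pm=q\pm\psi,\qquad q(x)=\frac\varepsilon{2N}\big(j_u(x)-j_v(x)\big).$$

We have $q(u)=\varepsilon/2$ and $q(v)=-\varepsilon/2$. Every other arm has $|q(x)|\le\varepsilon/2-2\gamma$, because $\varepsilon\ge4N\gamma$. Hence $u$ is best in both instances, $v$ has gap $\varepsilon\pm\gamma$, and all other gaps are at most $\varepsilon-\gamma$. Both instances belong to $\mathcal M(L,\gamma)$, and their good sets differ.

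For a static algorithm, $\mathbb E[T_x]$ does not depend on the instance. Lemma EC.1 gives
$$2\sum_x\mathbb E[T_x]\,\psi(x)^2\ge\log\frac1{2.4\delta}.$$
Average over uniform pairs $(u,v)$. Each of $u$ and $v$ is then uniform on $\mathcal X$. Also $\psi(u)^2+\psi(v)^2\le\gamma^2$, and $\phi(j)\le(\gamma-2L-2NL/j)_+$ for $1\le j<N$. For each fixed $x$, it follows that
$$\mathbb E_{u,v}[\psi(x)^2]\le\frac{\gamma^2}{\ell^N}+\sum_{j=1}^{N-1}\binom Nj\frac{(\gamma-2L-2NL/j)_+^2}{\ell^j}\le\frac{2^N}{H_{\rm st}}.$$
This proves the lower bound. ∎

### EC.5.3. Proof of Corollary 2

If $4k^*\ge N$, then $k_{\rm st}\le N\le4k^*$. Otherwise,
$$2L+\frac{2NL}{4k^*}\le\frac{NL}{k^*}<\gamma,$$
and again $k_{\rm st}\le4k^*$.

In the stated range, $\gamma\le2L+2NL/(N-1)$, so $k_{\rm st}=N$. The condition $\gamma>4L$ gives $k^*\le N/4$, and the first part forces equality. ∎
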